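\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\allowdisplaybreaks
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ps}{\mathfrak{p}}
\newcommand{\mc}{\mathcal}
\newcommand{\eps}{\varepsilon}
\newcommand{\He}{\operatorname{He}}

\title[Expansion of the threshold distribution]{Complete asymptotic expansion of the threshold distribution for the Gaussian symmetric perceptron}
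\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
For the symmetric binary perceptron with Gaussian disorder and any fixed margin, we expand the distribution function of the threshold to all orders in $1/n$. The first correction is explicit, and it shows that the error in the limit law of Sah and Sawhney has order exactly $1/n$. A suitable truncation of the expansion has stretched exponentially small error.
\end{abstract}
\maketitle

\section{Introduction}

The margin $\kappa>0$ is an arbitrary constant, held fixed as the dimension $n$ grows.

\begin{definition}
Let $G_1,G_2,\ldots$ be independent with law $\mc N(0,I_n)$. The solution set after $m\ge0$ constraints and the \emph{threshold} are
\[
S^m=\{x\in\{\pm1\}^n\colon |\langle G_j,x\rangle|\le\kappa\sqrt n\text{ for all }j\le m\},\qquad \tau=\min\{m\colon S^m=\emptyset\}.
\]
\end{definition}

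The expansion is built from the following quantities.

\begin{definition}\label{def:constants}
Let $Z\sim\mc N(0,1)$ and let $\He_d$ be the monic Hermite polynomials, so that $\He_2(z)=z^2-1$ and $\He_4(z)=z^4-6z^2+3$. Put
\[
p=\PP[|Z|\le\kappa],\qquad \alpha_c=-\frac{\log2}{\log p},\qquad h_d=\E\big[\He_d(Z)\,\big|\,|Z|\le\kappa\big],\qquad \theta=\alpha_ch_2^2.
\]
One has $0<\theta<1$ (see Lemma~\ref{lem:pair}). Let $\sigma^2=-\frac12\log(1-\theta)$ and $Z^*\sim\mc N(-\sigma^2/2,\sigma^2)$. For $k\in\R$ and integers $v\ge0$, the \emph{Poisson--lognormal probabilities} are
\[
L_v(k)=\E\Big[\frac{\Lambda^ve^{-\Lambda}}{v!}\Big],\qquad\text{where }\Lambda=\lambda e^{Z^*}\text{ and }\lambda=\frac{p^k}2.
\]
\end{definition}

Sah and Sawhney \cite[Theorem~1.3]{SS23} proved that
\begin{equation}\label{eq:SS}
\big|\PP[\tau\le k+\alpha_cn]-L_0(k)\big|\le n^{-c}
\end{equation}
for some unspecified $c>0$, all large $n$, and all $k\in\Z-\alpha_cn$. (Our $\theta$ is their $4\beta^2$.) They observe that their method cannot do much better. Our main theorem identifies $L_0$ as the leading term of a complete expansion.

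\begin{theorem}\label{thm:main}
There are a constant $C$ and real polynomials $a_{j,v}(k)$ of degree at most $j$, for $j\ge1$ and $2\le v\le12j$, all depending only on $\kappa$, with the following property. Put
\[
F_0(k)=L_0(k),\qquad F_j(k)=\sum_{v=2}^{12j}(-1)^va_{j,v}(k)L_v(k)\quad(j\ge1).
\]
Then for all $n\ge C$, all integers $J\ge1$, and all $k\in\Z-\alpha_cn$,
\begin{equation}\label{eq:main}
\bigg|\PP[\tau\le k+\alpha_cn]-\sum_{j=0}^{J-1}\frac{F_j(k)}{n^j}\bigg|\le\bigg(\frac{CJ^{2000}}{n(1+|k|)}\bigg)^J.
\end{equation}
The first correction is given by $a_{1,v}=0$ for $v\ge4$ and
\begin{equation}\label{eq:first}
\begin{aligned}
a_{1,2}(k)&=\frac{kh_2^2}{2(1-\theta)}+\frac{\alpha_ch_4^2-3\theta h_2^2-2\theta^2}{8(1-\theta)^2},\\
a_{1,3}(k)&=\frac{3\theta(h_4-h_2^2)}{4(1-\theta)^2}+\frac{\theta(2h_2+\theta h_2^2+\theta^2)}{2(1-\theta)^3}.
\end{aligned}
\end{equation}
\end{theorem}

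Every $a_{j,v}$ is an explicit finite sum over multigraphs; see \eqref{eq:B} and \eqref{eq:a}. We have not tried to optimize the exponent $2000$, which matters only when $J$ grows with $n$.

\begin{corollary}\label{cor:rate}
The following hold for large $n$, with $c,C>0$ depending only on $\kappa$ and with $k$ ranging over $\Z-\alpha_cn$.
\begin{enumerate}
\item The error in \eqref{eq:SS} has order exactly $1/n$:
\[
\frac cn\le\sup_k\big|\PP[\tau\le k+\alpha_cn]-L_0(k)\big|\le\sum_k\big|\PP[\tau\le k+\alpha_cn]-L_0(k)\big|\le\frac Cn.
\]
\item For a suitable $J=J(n)$, the left side of \eqref{eq:main} is at most $\exp(-cn^{1/2000})$ for all $k$.
\item If $g\colon\R\to\R$ is bounded in absolute value by a polynomial, then there are bounded $1$-periodic functions $e_j$ such that, for each fixed $J$,
\[
\E g(\tau-\alpha_cn)=\sum_{j<J}n^{-j}e_j(\alpha_cn)+O_{g,J}(n^{-J}).
\]
\end{enumerate}
\end{corollary}

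\subsection{Previous work}
Aubin, Perkins, and Zdeborov\'a \cite{APZ19} introduced the symmetric perceptron and identified $\alpha_c$ by the moment method. Perkins and Xu \cite{PX21} and Abbe, Li, and Sly \cite{ALS21} proved that $\tau/n\to\alpha_c$ in probability. The latter paper works with Rademacher disorder; it also removes a numerical hypothesis from \cite{APZ19,PX21} and proves that the normalized number of solutions is asymptotically lognormal at densities below $\alpha_c$. Altschuler \cite{Alt23} carried the second moment up to the critical density and confined $\tau$ to a window of width $O(\log n)$.

The closest work to ours is \cite{SS23}. There the process is stopped about $\log n$ constraints early, the lognormal law is made quantitative by Stein's method, and the remaining solutions are shown to be nearly orthogonal and hence to die almost independently. The Poisson--lognormal description and the use of near orthogonality come from that paper. Recently Du, Gong, Huang, and Li \cite{DGHL26} proved a central limit theorem for the free energy with general even activations, in a second moment regime and on its critical boundary. For the present model their theorem covers densities below $\alpha_c$. We know of no earlier improvement of the rate in \eqref{eq:SS}, and of no earlier correction term.

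For the high temperature Sherrington--Kirkpatrick model, lognormal fluctuations go back to Aizenman, Lebowitz, and Ruelle \cite{ALR87}, and higher order expansions for the overlap appear in \cite{BMRT04}. In the physics literature, finite size corrections have been studied by formally summing integer moments; see for instance \cite{CPV10}.

\subsection{Simulating a complex number of replicas}
Let $N=|S^m|/2$ count antipodal pairs of solutions, where $m=k+\alpha_cn$, so that $\E N=\lambda$. Restricted to nearly orthogonal tuples, the $r$th factorial moment of $N$ has an expansion $\lambda^r\Phi(r)$, where $\Phi(r)$ is $\E e^{rZ^*}$ times a series in $1/n$ whose coefficients are polynomials in $r$. Formal inversion suggests Theorem~\ref{thm:main}. This is not a proof: the inclusion--exclusion series diverges, and a lognormal law is not even determined by its moments \cite{Hey63}. We need to give $\Phi$ a probabilistic meaning at complex arguments.

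To do so we attach a parameter $t$ to the constraints. This gives a random polynomial $W(t)$ with $W(0)=1$ and $W(1)=N/\lambda$. If $\log W(z)=\sum_dy_dz^d$ near $z=0$, then
\[
\prod_aW(zt_a)=\exp\Big(\sum_dy_dz^d\sum_at_a^d\Big).
\]
Given $s\in\CC$, one can choose polynomially many points $t_a$ in the unit disc whose first $K$ power sums equal $s$ and whose next $K^2-K$ power sums vanish. The product then agrees to high order with $\exp(s\sum_{d\le K}y_dz^d)$. In this sense an integer number of replicas with complex parameters simulates $s$ replicas with parameter $1$. Thus integer moment computations evaluate $\E[(N)_re^{\ii\xi Y}]$, off an exceptional event, for $Y=\sum_{d\le K}y_d$. After we localize in $Y$, inclusion--exclusion converges.

The variable $Y$ replaces the weighted cycle counts of \cite{ALS21,SS23}. Truncating the Taylor series of a log-partition function is Barvinok's idea \cite{Bar16}, and it was applied to mean-field spin glasses in \cite{BHLLR25}; we need no zero-free region for $W$. Finding points with prescribed power sums is a known problem in approximation theory (see \cite{Chu19,Kom18} and their references), and we prove the simple case that we use. The only result about the perceptron that we import is the analytic estimate in Lemma~\ref{lem:pair}.

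\subsection*{Organization}
Section~\ref{sec:main} derives Theorem~\ref{thm:main} from a mixed moment estimate, Proposition~\ref{prop:mixed}, and reduces that estimate to three lemmas about integer moments. Section~\ref{sec:prelim} collects tools, and Section~\ref{sec:moments} proves the three lemmas.

\subsection*{Notation}
The positive constants $c,C$ and all implicit constants depend only on $\kappa$ and may change from line to line. We always take $n$ large in terms of $\kappa$. We write $(N)_r=N(N-1)\cdots(N-r+1)$ and $0^0=1$, and $[z^d]$ extracts a Taylor coefficient. The all-ones vector of length $r$ is $1^r$, and $\ps_d(t)=\sum_at_a^d$. Let $\ell$ be the largest even integer not exceeding $n^{1/1000}$, and put
\[
K=\ell^7,\qquad D=K^2=\ell^{14},\qquad T=\ell^{29}.
\]
Fix $\rho\in(1,2)$, depending only on $\kappa$, with $\theta\rho^4<1$. Whenever $m$ or $N$ appears, $m=k+\alpha_cn$ is an integer and $N=|S^m|/2$.

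\section{Proof of Theorem \ref{thm:main}}\label{sec:main}

The following proposition is the main input.

\begin{proposition}\label{prop:mixed}
There are real polynomials $a_{j,v}$ of degree at most $j$, for $j\ge1$ and $2\le v\le12j$, that depend only on $\kappa$, take the values stated in Theorem~\ref{thm:main} when $j=1$, and satisfy
\begin{equation}\label{eq:a-bound}
|a_{j,v}(k)|\le\big(Cj^{21}(1+|k|)^2\big)^j\qquad(k\in\R),
\end{equation}
such that the following holds. Put
\begin{equation}\label{eq:Phi}
\pi_0(s)=1,\qquad\pi_j(s)=\sum_{v=2}^{12j}a_{j,v}(k)\binom sv,\qquad\Phi(s)=e^{\sigma^2s(s-1)/2}\sum_{j=0}^T\frac{\pi_j(s)}{n^j}.
\end{equation}
If $|k|\le\ell$, there are an event $\mc G$ and a real random variable $Y$ such that, for all integers $0\le r\le60\ell$ and all $\xi\in[-\ell^3,\ell^3]$,
\begin{equation}\label{eq:mixed}
\lambda^{-r}\E\big[(N)_r\one_{\mc G}e^{\ii\xi Y}\big]=\Phi(r+\ii\xi)+O(e^{-c\ell^3}).
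\end{equation}
\end{proposition}

Taking $r=\xi=0$ shows that $\PP[\mc G^c]=O(e^{-c\ell^3})$. We first record two consequences of \eqref{eq:a-bound}.

\begin{lemma}\label{lem:density}
For all $k\in\R$ and $j\ge1$,
\begin{equation}\label{eq:F-bound}
|F_0(k)-\one_{k\ge0}|\le Cp^{|k|},\qquad|F_j(k)|\le(Cj^{23})^jp^{|k|/2}.
\end{equation}
If $|k|\le\ell$, there is a function $\omega\colon\R\to\R$ such that, for $s\in\CC$ and $r\in\R$,
\[
\int e^{sy}\omega(y)\,dy=\Phi(s),\qquad\int e^{ry}|\omega(y)|\,dy\le Ce^{Cr^2},\qquad\int e^{-\lambda e^y}\omega(y)\,dy=\sum_{j=0}^T\frac{F_j(k)}{n^j}.
\]
\end{lemma}

\begin{proof}
We have $\sum_{v\ge1}L_v(k)\le\E\Lambda=p^k/2$, and $L_v(k)\le(v+1)\E\Lambda^{-1}\le C(v+1)p^{-k}$ for all $v\ge0$. Together with \eqref{eq:a-bound} and $(1+|k|)^{2j}p^{|k|/2}\le(Cj)^{2j}$, these give \eqref{eq:F-bound}.

Let $\varphi$ be the density of $Z^*$ and put $\omega=\sum_{j\le T}n^{-j}\pi_j(-\partial_y)\varphi$. Both identities follow by integration by parts, since $\E e^{sZ^*}=e^{\sigma^2s(s-1)/2}$ and
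\[
\binom{\partial_y}{v}e^{-\lambda e^y}=\frac{(-\lambda e^y)^v}{v!}e^{-\lambda e^y}.
\]
By Cauchy--Schwarz and $\E\He_d(Z)^2=d!$, we have $\int e^{ry}|\varphi^{(d)}|\le(\E e^{2rZ^*})^{1/2}\sigma^{-d}\sqrt{d!}$. The absolute values of the coefficients of the polynomial $\binom sv$ sum to $1$. So the $j$th term of $\omega$ contributes at most $Ce^{Cr^2}(Cj^{27}\ell^2/n)^j$ to $\int e^{ry}|\omega|$. For $j\le T$ we have $j^{27}\ell^2\le n^{0.785}$, and the bound follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first show that for $|k|\le\ell$,
\begin{equation}\label{eq:window}
\PP[\tau\le k+\alpha_cn]=\PP[N=0]=\sum_{j=0}^T\frac{F_j(k)}{n^j}+O(e^{-c\ell}).
\end{equation}

\emph{Step 1: localization.} Let $b=\ell^3/4$. Let $\eta$ be the convolution of $\one_{[0,1]}$ with $b$ copies of the uniform density on $[0,1/b]$, and put $\eta_a(y)=\eta(y-a)$ for $a\in\Z$. The $\eta_a$ are continuous and nonnegative, they sum to $1$, and $\eta_a$ is supported in $[a,a+2]$. Moreover $|\widehat\eta_a(\xi)|\le\min\{1,(2b/|\xi|)^b\}$, so $\int_{|\xi|>\ell^3}|\widehat\eta_a|=O(2^{-b})$.

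For every real $\xi$, both $\Phi(r+\ii\xi)$ and the left side of \eqref{eq:mixed} have modulus at most $e^{C\ell^2}$. For the former this follows from Lemma~\ref{lem:density}, and the latter is bounded by its value at $\xi=0$. Fourier inversion therefore gives
\begin{equation}\label{eq:local}
\lambda^{-r}\E\big[(N)_r\one_{\mc G}\eta_a(Y)\big]=\int e^{ry}\eta_a(y)\omega(y)\,dy+O(e^{-c\ell^3})\qquad(0\le r\le60\ell).
\end{equation}

\emph{Step 2: inclusion--exclusion.} Put $r_0=60\ell$ and $\delta=\min\{1,\ell e^{-a}/\lambda\}$. By Taylor's theorem, for $x\ge0$,
\[
\bigg|(1-\delta)^N-\sum_{r<r_0}\frac{(-\delta)^r(N)_r}{r!}\bigg|\le\frac{\delta^{r_0}(N)_{r_0}}{r_0!},\qquad\bigg|e^{-x}-\sum_{r<r_0}\frac{(-x)^r}{r!}\bigg|\le\frac{x^{r_0}}{r_0!}.
\]
On the support of $\eta_a$, the number $x=\delta\lambda e^y$ is at most $e^2\ell$, so $x^{r_0}/r_0!\le(e^3/60)^{r_0}\le e^{-r_0}$. Also $(\delta\lambda)^r\le e^{C\ell^2}$ for $r\le r_0$. Applying \eqref{eq:local} to each term, including the remainder, we obtain
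\begin{equation}\label{eq:thinned}
\E\big[(1-\delta)^N\one_{\mc G}\eta_a(Y)\big]=\int e^{-\delta\lambda e^y}\eta_a(y)\omega(y)\,dy+O(e^{-\ell}).
\end{equation}
It follows that
\begin{equation}\label{eq:void}
\E\big[\one_{N=0}\one_{\mc G}\eta_a(Y)\big]=\int e^{-\lambda e^y}\eta_a(y)\omega(y)\,dy+O(e^{-\ell}).
\end{equation}
Indeed, if $\delta=1$ this is \eqref{eq:thinned}. If $\delta<1$, then $\lambda e^y\ge\delta\lambda e^y\ge\ell$ on the support of $\eta_a$. The integrals in \eqref{eq:thinned} and \eqref{eq:void} are then $O(e^{-\ell})$, and so is the left side of \eqref{eq:void}, because $\one_{N=0}\le(1-\delta)^N$.

The function $\bar\eta=1-\sum_{|a|\le\ell}\eta_a$ takes values in $[0,1]$ and vanishes for $|y|\le\ell-1$. Hence $\int\bar\eta|\omega|=O(e^{-\ell})$ by Lemma~\ref{lem:density}. Since $\int\omega=1$, the case $r=0$ of \eqref{eq:local} gives $\E[\one_{\mc G}\bar\eta(Y)]=O(e^{-\ell})$. Summing \eqref{eq:void} over $|a|\le\ell$ now proves \eqref{eq:window}.

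\emph{Step 3: all $k$ and all $J$.} By \eqref{eq:F-bound} and $T^{23}\le n^{0.667}$,
\[
\sum_{j\le T}n^{-j}F_j(k)=\one_{k\ge0}+O(p^{|k|/2})\qquad(k\in\R).
\]
For $k>\ell$ we have $\PP[\tau>k+\alpha_cn]\le\E N=p^k/2$. For $k<-\ell$, monotonicity and \eqref{eq:window} at the point of $\Z-\alpha_cn$ in $[-\ell,-\ell+1)$ give $\PP[\tau\le k+\alpha_cn]=O(e^{-c\ell})$. For $k<-\alpha_cn$ this probability is zero. So the error of the expansion truncated at $T$ is $O(e^{-c\ell})$ for all $k$, and it is $O(p^{|k|/2})$ for $|k|>\alpha_cn$. With $x=n(1+|k|)$, in both cases it is at most
\[
C\exp(-cx^{1/2000})\le(CJ^{2000}/x)^J\qquad\text{for every }J\ge1.
\]

It remains to move the truncation from $T$ to $J-1$. If $J\le T+1$, then by \eqref{eq:F-bound} the terms with $J\le j\le T$ total at most $2(CJ^{23}/n)^Jp^{|k|/2}$, because consecutive bounds have ratio at most $1/2$. If $J>T+1$, then $n\le J^{35}$, and the terms with $T<j<J$ total at most
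\[
J(CJ^{23})^Jp^{|k|/2}\le(CJ^{58}/n)^Jp^{|k|/2}.
\]
Finally $p^{|k|/2}\le(CJ/(1+|k|))^J$, and \eqref{eq:main} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rate}]
The upper bound in (1) follows from \eqref{eq:main} with $J=2$ and from \eqref{eq:F-bound}. As $k\to+\infty$, we have $L_v(k)\sim\lambda^v\E e^{vZ^*}/v!$ and $a_{1,2}(k)\to+\infty$, while $a_{1,3}$ is constant. Hence the continuous function $F_1=a_{1,2}L_2-a_{1,3}L_3$ is positive on some interval $[k_0,k_0+1]$. This interval meets $\Z-\alpha_cn$ for every $n$, so $J=2$ also gives the lower bound.

For (2), take $J=\lfloor(n/(eC))^{1/2000}\rfloor$ with $C$ as in \eqref{eq:main}. For (3), put $e_j(x)=\sum_{k\in\Z-x}g(k)(F_j(k)-F_j(k-1))$, which is bounded by \eqref{eq:F-bound}. Apply \eqref{eq:main} at an order $J'\ge J$ so large that the errors are summable against $|g|$, and absorb the terms with $J\le j<J'$ into the error.
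\end{proof}

\subsection{Reduction to integer moments}
From now on $|k|\le\ell$, unless a statement is explicitly made for all real $k$.

\begin{definition}
Let $\psi=p^{-1}\one_{[-\kappa,\kappa]}-1$. We write $\E_x$ and $\PP_x$ for averages over independent uniform $x^1,x^2,\ldots\in\{\pm1\}^n$. The \emph{overlaps} are $q_{ab}=\langle x^a,x^b\rangle/n$, and $\mc A_r$ is the event that $|q_{ab}|\le n^{-2/5}$ for all $a<b\le r$. For $t\in\CC^r$ put
\[
P(q,t)=\E\prod_{a=1}^r\big(1+t_a\psi(Z_a)\big),\qquad M(t)=\E_x\big[\one_{\mc A_r}P(q,t)^m\big],
\]
where $(Z_a)_{a\le r}$ is a centered Gaussian vector with unit variances and correlations $q_{ab}$. For $0\le j\le m$ put
\[
X_{r,j}=p^{-rj}\,\PP_x\big[\mc A_r\text{ holds and }x^1,\ldots,x^r\in S^j\big].
\]
A pair $(x,x')$ is \emph{bad} if $n^{-2/5}<|\langle x,x'\rangle|/n<1$. Let $\mc G$ be the event that $S^m$ contains no bad pair.
\end{definition}

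On $\mc G$, exactly $2^r(N)_r$ ordered tuples of solutions satisfy $\mc A_r$. Since $2^np^m=2\lambda$, this gives the first relation below; the second is Hoeffding's inequality:
\begin{equation}\label{eq:basic}
X_{r,m}\one_{\mc G}=\lambda^{-r}(N)_r\one_{\mc G},\qquad\PP_x[\mc A_r^c]\le r^2e^{-n^{1/5}/2}.
\end{equation}
For $\|t\|_\infty\le\rho$, the leading term of $M(t)$ will be
\begin{equation}\label{eq:Gamma}
\Gamma(t)=\prod_{a<b}(1-\theta t_at_b)^{-1/2}=\exp\bigg(\sum_{d\ge1}\frac{\theta^d}{4d}\big(\ps_d(t)^2-\ps_{2d}(t)\big)\bigg).
\end{equation}
The next three lemmas are proved in Section~\ref{sec:moments}.

\begin{lemma}\label{lem:expansion}
For all $k\in\R$, $r\ge1$ and $j\ge0$ there is a function $B_j$, independent of $n$ and holomorphic near $\{t\in\CC^r\colon\|t\|_\infty\le\rho\}$, such that $B_0=1$ and on this polydisc
\begin{equation}\label{eq:B-bound}
|B_j(t)|\le\big(Cj^3r^{18}(1+|k|)^2\big)^j.
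\end{equation}
If $|k|\le\ell$, $r\le2D$ and $\|t\|_\infty\le\rho$, then
\[
M(t)=\Gamma(t)\sum_{j=0}^T\frac{B_j(t)}{n^j}+O(e^{-cT}).
\]
\end{lemma}

For $j\le T$, $r\le2D$ and $|k|\le\ell$, the right side of \eqref{eq:B-bound} is at most $(C\ell^{341})^j\le n^{j/2}$. We use this repeatedly.

\begin{lemma}\label{lem:continuation}
There are polynomials $a_{j,v}$ with the properties in the first sentence of Proposition~\ref{prop:mixed} such that the following holds, with $\pi_j$ as in \eqref{eq:Phi}. Let $r\le2D$, let $t\in\CC^r$ with $\|t\|_\infty\le1$, and suppose that $\ps_1(t)=\cdots=\ps_K(t)=s$, where $|s|\le3\ell^3$. Then
\[
\sum_{j=0}^Tn^{-j}|B_j(t)-\pi_j(s)|\le C\rho^{-K}.
\]
\end{lemma}

\begin{lemma}\label{lem:truncation}
For $0\le r\le2D$ and real $0\le b\le\rho m$,
\begin{equation}\label{eq:holder}
\E_x\big[\one_{\mc A_r}P(q,1^r)^b\big]\le C^{r^2}.
\end{equation}
For $0\le r\le60\ell$,
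\begin{equation}\label{eq:bad}
\E[X_{r,m}\one_{\mc G^c}]\le e^{-c\ell^3}.
\end{equation}
\end{lemma}

We also need the points that simulate $s$ replicas.

\begin{lemma}\label{lem:points}
For every $s\in\CC$ with $|s|\le2\ell^3$ there is $t\in\CC^D$ with $\|t\|_\infty\le1$ such that $\ps_d(t)=s$ for $1\le d\le K$ and $\ps_d(t)=0$ for $K<d\le D$.
\end{lemma}

\begin{proof}
Let $A(z)=\exp(-s\sum_{d\le K}z^d/d)$, and let $A_D$ be its Taylor polynomial of order $D$. For $|z|\le1+1/K$ the exponent has modulus at most $C\ell^3\log\ell$. By Cauchy's estimate, for $|z|\le1$,
\[
|A(z)-A_D(z)|\le e^{C\ell^3\log\ell}\sum_{d>K^2}(1+1/K)^{-d}\le e^{C\ell^3\log\ell}K2^{-K}<|A(z)|.
\]
So $A_D$ has no zero in the closed unit disc, and $A_D(z)=\prod_{a=1}^D(1-t_az)$ with all $|t_a|<1$. The series $\log A_D(z)=-\sum_d\ps_d(t)z^d/d$ agrees with $\log A(z)$ modulo $z^{D+1}$, which is the claim.
\end{proof}

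\begin{proof}[Proof of Proposition~\ref{prop:mixed}]
Take the $a_{j,v}$ from Lemma~\ref{lem:continuation}. Define the random polynomial
\[
W(z)=\E_x\prod_{j=1}^m\Big(1+z\psi\big(\langle G_j,x^1\rangle/\sqrt n\big)\Big).
\]
Write $\log W(z)=\sum_{d\ge1}y_dz^d$ as a formal power series, and put $Y(z)=\sum_{d\le K}y_dz^d$ and $Y=Y(1)$. Each $y_d$ is a polynomial in the coefficients of $W$, so it is a bounded real random variable.

For a power series $A(z)$ let $\mc TA=\sum_{d\le D}[z^d]A(z)$. Fix $0\le r\le60\ell$ and define
\[
\Pi(s)=\E\big[X_{r,m}\,\mc Te^{sY(z)}\big].
\]
This is a polynomial in $s$, because $Y(0)=0$. We claim that
\begin{equation}\label{eq:Pi}
|\Pi(s)|\le e^{C\ell^6}\quad\text{and}\quad\Pi(s)=\Phi(r+s)+O(e^{-cK})\qquad\text{for }|s|\le2\ell^3.
\end{equation}

Fix such an $s$, take $t_1,\ldots,t_D$ from Lemma~\ref{lem:points}, and put $t(z)=(1^r,zt_1,\ldots,zt_D)\in\CC^{r+D}$. Then $\prod_aW(zt_a)\equiv e^{sY(z)}$ modulo $z^{D+1}$. Since the $G_j$ are independent, we get the exact identity
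\[
\Pi(s)=\mc T\,\E\Big[X_{r,m}\prod_{a=1}^DW(zt_a)\Big]=\mc T\,\E_x\big[\one_{\mc A_r}P(q,t(z))^m\big].
\]
We next replace $\mc A_r$ by $\mc A_{r+D}$. As $1+\psi\ge0$ and $|\psi|\le1/p$, the polynomial $P(q,t(z))^m$ is dominated coefficientwise by $P(q,1^r)^m(1+z/p)^{Dm}$. Here $P(q,1^r)$ involves only the first $r$ replicas. By H\"older's inequality, \eqref{eq:holder} and \eqref{eq:basic},
\begin{equation}\label{eq:swap}
|\Pi(s)-\mc TM(t(z))|\le n^{2D}\E_x\big[\one_{\mc A_r\setminus\mc A_{r+D}}P(q,1^r)^m\big]\le n^{2D}C^{r^2}\PP_x[\mc A_{r+D}^c]^{1-1/\rho}\le e^{-cn^{1/5}}.
\end{equation}

For $|z|\le\rho$ and all $d\ge1$ we have
\begin{equation}\label{eq:ps}
|\ps_d(t(z))|\le\rho^d(3\ell^3+d).
\end{equation}
For $d\le D$ this follows from Lemma~\ref{lem:points}, and for $d>D$ from $|t_a|\le1$. Since $\theta\rho^2<1$, formula \eqref{eq:Gamma} gives $|\Gamma(t(z))|\le e^{C\ell^6}$. Lemma~\ref{lem:expansion} then gives $|M(t(z))|\le e^{C\ell^6}$ for $|z|\le\rho$. By Cauchy's estimate and \eqref{eq:swap},
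\[
\Pi(s)=M(t(1))+O(e^{C\ell^6}\rho^{-D}).
\]
This proves the first part of \eqref{eq:Pi}. Moreover $\ps_d(t(1))=r+s$ for $d\le K$, and $\sum_d\theta^d/(4d)=\sigma^2/2$. Using \eqref{eq:ps} for the terms of \eqref{eq:Gamma} with $d>K/2$, we find
\[
\Gamma(t(1))=\exp\big(\sigma^2(r+s)(r+s-1)/2+O(e^{-cK})\big).
\]
Lemmas~\ref{lem:expansion} and~\ref{lem:continuation} now give the second part of \eqref{eq:Pi}; the factors $e^{C\ell^6}$ are absorbed because $K=\ell^7$.

Finally we pass from $\Pi$ to the characteristic function. For $v\le K$ the polynomial $Y(z)^v$ has degree at most $D$, so
\[
[s^v]\Pi(s)=\E[X_{r,m}Y^v]/v!\qquad(v\le K).
\]
By \eqref{eq:Pi} and Cauchy's estimate, $|[s^v]\Pi|\le e^{C\ell^6}(2\ell^3)^{-v}$ for every $v$. Let $\xi\in[-\ell^3,\ell^3]$. Since $X_{r,m}\ge0$, $Y$ is real and $K$ is even, Taylor's theorem gives
\[
\Big|\E[X_{r,m}e^{\ii\xi Y}]-\sum_{v<K}(\ii\xi)^v[s^v]\Pi\Big|\le\frac{|\xi|^K\E[X_{r,m}Y^K]}{K!}\le e^{C\ell^6}2^{-K}.
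\]
The sum differs from $\Pi(\ii\xi)$ by at most $2e^{C\ell^6}2^{-K}$. Therefore $\E[X_{r,m}e^{\ii\xi Y}]=\Phi(r+\ii\xi)+O(e^{-cK})$. Together with \eqref{eq:basic} and \eqref{eq:bad}, this proves \eqref{eq:mixed}.
\end{proof}

\section{Preliminaries for the moment computations}\label{sec:prelim}

\subsection{Pairs of solutions}
Let $Q(y)$ be the probability that two standard Gaussians with correlation $1-2y$ both lie in $[-\kappa,\kappa]$, and put
\[
\Psi(y)=-y\log y-(1-y)\log(1-y)+\alpha_c\log Q(y).
\]
This function is symmetric about $1/2$ and smooth on $(0,1)$, and $\Psi(0)=\Psi(1/2)=-\log2$. The following facts are due to Abbe, Li, and Sly \cite[Section~4.7]{ALS21} and Altschuler \cite{Alt23}. They are collected in \cite[Lemma~3.1]{SS23}; see also \cite[Lemma~3.11]{Alt23} for the first two.

\begin{lemma}\label{lem:pair}
There is $c>0$ such that:
\begin{enumerate}
\item $\Psi''(1/2)=-4(1-\theta)<0$;
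\item $\max_{[a,b]}\Psi\le\max\{\Psi(a),\Psi(b),\Psi(1/2)-c\}$ whenever $0\le a\le b\le1/2$;
\item $\Psi(1/n)\le\Psi(0)-c/\sqrt n$ for large $n$.
\end{enumerate}
\end{lemma}

Also $\theta>0$, because conditioning on $|Z|\le\kappa$ strictly decreases $\E Z^2$.

\begin{lemma}\label{lem:badpairs}
For $0\le j\le m$, the expected number of ordered bad pairs in $S^j$ is at most $(2^np^j)^2e^{-cn^{1/5}}$. In particular $\PP[\mc G^c]\le e^{-cn^{1/5}}$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:pair} gives $\Psi\le-\log2-cn^{-4/5}$ on $[1/n,(1-n^{-2/5})/2]$. Since $Q\le p$ and $j\le\alpha_cn+\ell$, we have $(Q/p^2)^j\le1+p^{-\ell}(Q/p^2)^{\alpha_cn}$. Let $i$ range over the Hamming distances of bad pairs. The expectation divided by $(2^np^j)^2$ is
\[
\sum_i2^{-n}\binom ni\Big(\frac{Q(i/n)}{p^2}\Big)^j\le\PP_x[\mc A_2^c]+p^{-\ell}\sum_ie^{n(\Psi(i/n)+\log2)}\le e^{-cn^{1/5}}.
\]
Here we used the entropy bound for $\binom ni$ and $p^{\alpha_cn}=2^{-n}$. The last assertion follows from $2^np^m\le p^{-\ell}$.
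\end{proof}

\subsection{Multigraph expansions}
Fix $r\ge1$ and variables $\zeta=(\zeta_e)$ indexed by the pairs $e=ab$ with $1\le a<b\le r$. A multi-index $H=(H_e)$ is a loopless multigraph on $\{1,\ldots,r\}$. We write $|H|=\sum_eH_e$, $H!=\prod_eH_e!$ and $\zeta^H=\prod_e\zeta_e^{H_e}$, and $d_a$ is the degree of the vertex $a$ in $H$. For a power series $A$, let $A_H$ be the coefficient of $\zeta^H$. For a polynomial $A$ put $\|A\|=\sum_H|A_H|$; this norm is submultiplicative. With independent uniform signs $\eps_a$, define
\[
R(\zeta)=\E\exp\Big(\sum_{a<b}\zeta_{ab}\eps_a\eps_b\Big)=\sum_{H\colon\text{all }d_a\text{ even}}\frac{\zeta^H}{H!}.
\]
The identity in the next lemma is a form of the Kibble--Slepian formula \cite{Sle72}.

\begin{lemma}\label{lem:diagram}
Let $\|t\|_\infty\le\rho$. For real $\zeta$ with $\|\zeta\|_\infty\le cr^{-3}$,
\begin{equation}\label{eq:diagram}
P(\zeta,t)=\sum_H\frac{\zeta^H}{H!}\prod_{a\colon d_a>0}t_ah_{d_a}.
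\end{equation}
As series in $\zeta$, each of $P$, $R$, $\log P$ and $\log R$ has degree $d$ part of norm at most $(Cr^3)^d$.
\end{lemma}

\begin{proof}
Assume $r\ge2$, as otherwise $P=R=1$. Comparing coefficients in
\[
\E\prod_ae^{w_aZ_a-w_a^2/2}=\exp\Big(\sum_{a<b}\zeta_{ab}w_aw_b\Big)
\]
shows that, for polynomials $\psi_1,\ldots,\psi_r$,
\begin{equation}\label{eq:general}
\E\prod_a\psi_a(Z_a)=\sum_H\frac{\zeta^H}{H!}\prod_a\E[\psi_a(Z)\He_{d_a}(Z)].
\end{equation}
We have $|\E[\psi_a(Z)\He_d(Z)]|\le\|\psi_a(Z)\|_{L^2}\sqrt{d!}$, and the multinomial theorem gives
\[
\frac{\prod_a\sqrt{d_a!}}{H!}=\prod_a\bigg(\frac{d_a!}{\prod_{e\ni a}H_e!}\bigg)^{1/2}\le\prod_ar^{d_a/2}=r^{|H|}.
\]
There are at most $r^{2d}$ multigraphs with $d$ edges. So the right side of \eqref{eq:general} is a bounded multilinear form on Gaussian $L^2$. By H\"older's inequality, the left side is bounded on Gaussian $L^r$. Polynomials are dense in this space, so \eqref{eq:general} holds for $\psi_a=1+t_a\psi$. This is \eqref{eq:diagram}, since $\E\psi(Z)=0$ and $\E[\psi(Z)\He_d(Z)]=h_d$ for $d\ge1$.

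A multigraph with $d$ edges has at most $2d$ nonisolated vertices. The same estimates therefore give the norm bound for $P$, and the bound for $R$ is immediate. The bounds for the logarithms follow by majorization, because the coefficient of $x^d$ in $-\log(1-x/(1-x))$ is at most $2^d$.
\end{proof}

We use \eqref{eq:diagram} to define $P$ for small complex $\zeta$. Let $U_d$ and $V_d$ be the degree $d$ parts of $\log P$ and $\log R$. Since $h_d=0$ for odd $d$, we have $U_1=V_1=0$ and
\[
U_2=\frac{h_2^2}2\sum_{a<b}t_at_b\zeta_{ab}^2,\qquad V_2=\frac12\sum_e\zeta_e^2.
\]
Suppose that $r\le2D$ and $\|\zeta\|_\infty\le2n^{1/10}$. Then $n\sum_{d\ge3}(Cr^3n^{-2/5})^d=O(\ell^{126}n^{-1/5})=o(1)$ and $(k/n)U_2(\zeta)=o(1)$. So, uniformly,
\begin{equation}\label{eq:quadratic}
m\log P(\zeta/\sqrt n,t)=\frac\theta2\sum_{a<b}t_at_b\zeta_{ab}^2+o(1),\qquad n\log R(\zeta/\sqrt n)=\frac12\sum_e\zeta_e^2+o(1).
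\end{equation}
Put $u=(\sqrt n\,q_{ab})_{a<b\le r}$. Then $\mc A_r=\{\|u\|_\infty\le n^{1/10}\}$ and $\E_xe^{\zeta\cdot u}=R(\zeta/\sqrt n)^n$.

\begin{lemma}\label{lem:exp}
For $r\le2D$ we have $\E_x[\one_{\mc A_r}\exp(\theta\rho^4\|u\|_2^2/2)]\le C^{r^2}$.
\end{lemma}

\begin{proof}
Assume $r\ge2$. Put $\vartheta=\theta\rho^4<1$, let $\xi=(\xi_e)$ be a standard Gaussian vector, and let $\mc E=\{\|\xi\|_\infty\le2n^{1/10}\}$. On $\mc A_r$,
\[
\E_\xi\big[\one_{\mc E}e^{\sqrt\vartheta\,\xi\cdot u}\big]=e^{\vartheta\|u\|_2^2/2}\,\PP_\xi\big[\|\xi+\sqrt\vartheta u\|_\infty\le2n^{1/10}\big]\ge\tfrac12e^{\vartheta\|u\|_2^2/2}.
\]
By \eqref{eq:quadratic}, the expectation in the lemma is therefore at most
\[
2\E_\xi\big[\one_{\mc E}R(\sqrt{\vartheta/n}\,\xi)^n\big]\le4\E_\xi e^{\vartheta\|\xi\|_2^2/2}\le C^{r^2}.\qedhere
\]
\end{proof}

\subsection{A Gaussian pairing}
For power series $A,A'$ in $\zeta$ define the bilinear pairing $\langle A,A'\rangle=\sum_HH!A_HA'_H$, whenever the sum converges absolutely. Let $\langle A,A'\rangle_T$ be the same sum restricted to $|H|\le T$. Put
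\[
\gamma_t(\zeta)=\exp\Big(\frac\theta2\sum_{a<b}t_at_b\zeta_{ab}^2\Big),\qquad\gamma(\zeta)=\exp\Big(\frac12\sum_e\zeta_e^2\Big).
\]
For $|\vartheta|<1$ define $w_{i,i'}(\vartheta)$ by
\begin{equation}\label{eq:w}
\sum_{i,i'\ge0}w_{i,i'}(\vartheta)\frac{x^iy^{i'}}{i!\,i'!}=\exp\bigg(\frac{x^2+2xy+\vartheta y^2}{2(1-\vartheta)}\bigg),
\end{equation}
and put $w_{H,H'}(t)=\prod_{a<b}w_{H_{ab},H'_{ab}}(\theta t_at_b)$.

\begin{lemma}\label{lem:pairing}
Let $\|t\|_\infty\le\rho$ and $d=|H|+|H'|$. Then $|w_{H,H'}(t)|\le(Cd)^{d/2}$ and
\[
\langle\gamma_t\zeta^H,\gamma\zeta^{H'}\rangle=\Gamma(t)w_{H,H'}(t).
\]
Replacing $\langle\cdot,\cdot\rangle$ by $\langle\cdot,\cdot\rangle_T$ changes the left side by at most $\rho^{-T}C^{r^2}(Cd)^{d/2}$.
\end{lemma}

\begin{proof}
First consider one variable, with $x,y\ge0$ and $0\le\vartheta<1$. Since $e^{\zeta^2/2+y\zeta}$ is the moment generating function of $Z+y$,
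\[
\langle e^{\vartheta\zeta^2/2+x\zeta},e^{\zeta^2/2+y\zeta}\rangle=\E e^{\vartheta(Z+y)^2/2+x(Z+y)}=(1-\vartheta)^{-1/2}\exp\bigg(\frac{x^2+2xy+\vartheta y^2}{2(1-\vartheta)}\bigg).
\]
All series on the left have nonnegative terms. Comparing coefficients gives
\[
\langle\zeta^ie^{\vartheta\zeta^2/2},\zeta^{i'}e^{\zeta^2/2}\rangle=(1-\vartheta)^{-1/2}w_{i,i'}(\vartheta).
\]
The left side is a power series in $\vartheta$ with nonnegative coefficients, so the identity extends, with absolute convergence, to complex $|\vartheta|<1$. The pairing in the lemma factors over the pairs $ab$, which proves the stated formula.

By \eqref{eq:w}, $w_{i,i'}(\vartheta)$ is a sum over the perfect matchings of $i+i'$ points, in which each matched pair has weight $1/(1-\vartheta)$ or $\vartheta/(1-\vartheta)$. Hence
\[
|w_{i,i'}(\vartheta)|\le\Big(\frac{i+i'}{1-|\vartheta|}\Big)^{(i+i')/2},
\]
which bounds $w_{H,H'}$. For the truncation error, take absolute values in the pairing and multiply the terms of degree $d'$ by $\rho^{d'-T}$. This bounds the error by
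\[
\rho^{|H|-T}\prod_{a<b}(1-\vartheta_{ab})^{-1/2}w_{H_{ab},H'_{ab}}(\vartheta_{ab}),\qquad\vartheta_{ab}=\rho^2\theta|t_at_b|\le\theta\rho^4<1.
\]
This is at most $\rho^{-T}C^{r^2}(Cd)^{d/2}$.
\end{proof}

\section{Moment computations}\label{sec:moments}

\subsection{Expansion of the integer moments}

\begin{proof}[Proof of Lemma~\ref{lem:expansion}]
For any real $k$ and any $r\ge1$, define polynomials $f_i,g_i$ in $\zeta$ by the formal identities
\begin{equation}\label{eq:fg}
\sum_{i\ge0}\eps^if_i=\exp\Big(\sum_{i\ge1}\eps^i(\alpha_cU_{i+2}+kU_i)\Big),\qquad\sum_{i\ge0}\eps^ig_i=\exp\Big(\sum_{i\ge1}\eps^iV_{i+2}\Big).
\end{equation}
Every monomial of $f_i$ or $g_i$ has degree between $i$ and $3i$, of the same parity as $i$. By Lemma~\ref{lem:diagram}, the coefficient of $\eps^i$ in each exponent has norm at most $(Cr^9(1+|k|))^i$. Majorizing by $\exp(x/(1-x))$ gives
\begin{equation}\label{eq:fg-bound}
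\|f_i\|,\ \|g_i\|\le\big(Cr^9(1+|k|)\big)^i.
\end{equation}
Define
\begin{equation}\label{eq:B}
B_j(t)=\frac1{\Gamma(t)}\sum_{i+i'=2j}\langle\gamma_tf_i,\gamma g_{i'}\rangle=\sum_{i+i'=2j}\ \sum_{H,H'}(f_i)_H(g_{i'})_{H'}\,w_{H,H'}(t).
\end{equation}
This is a finite sum of functions holomorphic near the polydisc, and $B_0=1$. Only terms with $|H|+|H'|\le6j$ occur, so \eqref{eq:fg-bound} and Lemma~\ref{lem:pairing} give \eqref{eq:B-bound}.

Now let $|k|\le\ell$ and $r\le2D$. Put $f(\zeta)=P(\zeta/\sqrt n,t)^m$ and $g(\zeta)=R(\zeta/\sqrt n)^n$, so that $M(t)=\E_x[\one_{\mc A_r}f(u)]$. Let $f_{\le T}$ be the Taylor polynomial of $f$ of total degree $T$. We first replace $\one_{\mc A_r}f$ by $f_{\le T}$.

On $\mc A_r$, \eqref{eq:quadratic} gives $|f(zu)|\le2\exp(\theta\rho^4\|u\|_2^2/2)$ for $|z|\le\rho$. By Cauchy's estimate in $z$ and Lemma~\ref{lem:exp},
\[
\E_x\big[\one_{\mc A_r}|f(u)-f_{\le T}(u)|\big]\le\rho^{-T}C^{r^2}.
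\]
Since $|q_{ab}|\le1$ always, Lemma~\ref{lem:diagram} gives
\[
|f_{\le T}(u)|\le\sum_{d\le T}\binom{m+d-1}d(Cr^3)^d\le n^{2T}.
\]
So $\E_x[\one_{\mc A_r^c}|f_{\le T}(u)|]\le e^{-cn^{1/5}}$ by \eqref{eq:basic}. As $r^2\le4\ell^{28}=o(T)$ and $\E_xu^H=H!g_H$, we conclude that
\[
M(t)=\E_xf_{\le T}(u)+O(e^{-cT})=\langle f,g\rangle_T+O(e^{-cT}).
\]

Since $m=\alpha_cn+k$, we have $f=\gamma_t\sum_in^{-i/2}f_i$ and $g=\gamma\sum_in^{-i/2}g_i$ as formal series in $\zeta$. The quantity $\langle\gamma_tf_i,\gamma g_{i'}\rangle_T$ vanishes if $\max\{i,i'\}>T$, by degree, and if $i+i'$ is odd, by parity. Hence
\[
\langle f,g\rangle_T=\sum_{j=0}^Tn^{-j}\sum_{i+i'=2j}\langle\gamma_tf_i,\gamma g_{i'}\rangle_T.
\]
By Lemma~\ref{lem:pairing} and \eqref{eq:fg-bound}, replacing the truncated pairings on the right by full pairings costs at most
\[
\rho^{-T}C^{r^2}\sum_{j\le T}n^{-j}\big(Cj^3r^{18}(1+|k|)^2\big)^j=O(e^{-cT}).
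\]
The resulting sum is $\Gamma(t)\sum_{j\le T}n^{-j}B_j(t)$.
\end{proof}

\subsection{Continuation in the number of replicas}

\begin{proof}[Proof of Lemma~\ref{lem:continuation}]
Fix $j\ge1$ and, for now, any real $k$. The functions \eqref{eq:B} have three properties.
\begin{enumerate}
\item They are symmetric in $t_1,\ldots,t_r$, and they vanish when $r=1$.
\item $B_j(t_1,\ldots,t_{r-1},0)=B_j(t_1,\ldots,t_{r-1})$. Indeed, when $t_r=0$, both $\Gamma$ and $\gamma_tf_i$ equal their versions for $r-1$ replicas. The pairing then sees $\gamma g_{i'}$ only with all $\zeta_{ar}$ set to zero, and this is also its version for $r-1$ replicas.
\item Each monomial in the Taylor series of $B_j$ involves at most $12j$ of the $t_a$. Indeed, the coefficient of $\zeta^H$ in \eqref{eq:diagram} depends only on those $t_a$ for which $a$ is incident to an edge of $H$. This property is preserved by sums and products, so it holds for $f_i$. Since $w_{0,0}=1$, each term of \eqref{eq:B} depends only on the vertices incident to edges of $H$ or $H'$.
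\end{enumerate}

Let $B_{j,d}$ be the homogeneous part of $B_j$ of degree $d$ in $t$. By (1) and (2), it defines an element of the ring of symmetric functions. It is therefore a polynomial in $\ps_1,\ldots,\ps_d$ whose coefficients do not depend on $r$ \cite[Section~I.2]{Mac95}. Let $\pi_{j,d}(s)$ be the result of substituting $s$ for every power sum. Then
\begin{equation}\label{eq:specialize}
B_{j,d}(t)=\pi_{j,d}(s)\qquad\text{whenever }\ps_1(t)=\cdots=\ps_d(t)=s.
\end{equation}
In particular $\pi_{j,d}(r)=B_{j,d}(1^r)$ for $r\ge1$. Taking a single variable equal to $0$ or $1$ gives $\pi_{j,d}(0)=\pi_{j,d}(1)=0$.

A monomial symmetric function whose monomials involve $v$ variables takes at $1^r$ a value proportional to $\binom rv$. So (3) shows that $\pi_{j,d}$ has degree at most $12j$, and Newton's interpolation formula gives
\[
\pi_{j,d}(s)=\sum_{v=2}^{12j}a_{j,v,d}\binom sv,\qquad a_{j,v,d}=\sum_{r=2}^v(-1)^{v-r}\binom vrB_{j,d}(1^r).
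\]
By \eqref{eq:B-bound} with $r\le12j$ and Cauchy's estimate,
\[
|a_{j,v,d}|\le\rho^{-d}\big(Cj^{21}(1+|k|)^2\big)^j.
\]
We define
\begin{equation}\label{eq:a}
a_{j,v}(k)=\sum_{d\ge0}a_{j,v,d}=\sum_{r=2}^v(-1)^{v-r}\binom vrB_j(1^r).
\end{equation}
Then \eqref{eq:a-bound} holds and $\pi_j=\sum_d\pi_{j,d}$. Since $U_1=0$, each factor $k$ in \eqref{eq:fg} comes with at least two powers of $\eps$. So $a_{j,v}$ is a real polynomial in $k$ of degree at most $j$.

Now let $|k|\le\ell$ and $j\le T$, and let $t,s$ be as in the lemma. By \eqref{eq:specialize}, the terms with $d\le K$ cancel in $B_j(t)-\pi_j(s)$. For the other terms, Cauchy's estimate gives $|B_{j,d}(t)|\le\rho^{-d}n^{j/2}$. Also $|\binom sv|\le(1+|s|)^v$, so
\[
|\pi_{j,d}(s)|\le\rho^{-d}\big(CT^{21}\ell^2\ell^{36}\big)^j=\rho^{-d}(C\ell^{647})^j\le\rho^{-d}n^{2j/3}.
\]
Multiplying by $n^{-j}$ and summing over $d>K$ and $1\le j\le T$ gives the stated estimate.

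It remains to compute the $a_{1,v}$. Take $t=1^r$. Only multigraphs with all degrees even contribute to $P$ and $R$. With three edges these are the triangles, and with four edges they are the $4$-cycles and the sums of two double edges. Write $\Delta_3$ and $\Delta_4$ for the sums of $\zeta^H$ over triangles and over $4$-cycles. Taking logarithms, we find
\begin{gather*}
U_3=h_2^3\Delta_3,\qquad V_3=\Delta_3,\qquad V_4=-\frac1{12}\sum_e\zeta_e^4+\Delta_4,\\
U_4=\Big(\frac{h_4^2}{24}-\frac{h_2^4}8\Big)\sum_e\zeta_e^4+\frac{h_2^2h_4-h_2^4}4\sum_{\{e,e'\}\colon|e\cap e'|=1}\zeta_e^2\zeta_{e'}^2+h_2^4\Delta_4.
\end{gather*}
By \eqref{eq:fg},
\[
f_1=\alpha_cU_3,\qquad f_2=kU_2+\alpha_cU_4+\tfrac12\alpha_c^2U_3^2,\qquad g_1=V_3,\qquad g_2=V_4+\tfrac12V_3^2.
\]
Put $\nu=1/(1-\theta)$. At $\vartheta=\theta$, formula \eqref{eq:w} gives
\[
w_{2,0}=w_{1,1}=\nu,\qquad w_{0,2}=\theta\nu,\qquad w_{4,0}=3\nu^2,\qquad w_{0,4}=3\theta^2\nu^2,
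\]
and $w_{i,i'}=0$ when $i+i'$ is odd. Thus $4$-cycles and pairs of distinct triangles contribute nothing to \eqref{eq:B}. There are $3\binom r3$ unordered pairs of adjacent edges, so
\begin{align*}
B_1(1^r)&=\binom r2\bigg(\frac{kh_2^2}2\nu+3\alpha_c\Big(\frac{h_4^2}{24}-\frac{h_2^4}8\Big)\nu^2-\frac{\theta^2}4\nu^2\bigg)\\
&\quad+\binom r3\bigg(\frac{3\alpha_c(h_2^2h_4-h_2^4)}4\nu^2+\Big(\frac{\alpha_c^2h_2^6}2+\alpha_ch_2^3+\frac{\theta^3}2\Big)\nu^3\bigg).
\end{align*}
Substituting $\alpha_ch_2^2=\theta$ gives \eqref{eq:first}, and $a_{1,v}=0$ for $v\ge4$.
\end{proof}

\subsection{Removing the bad pairs}
Although $\mc G^c$ is very unlikely, $X_{r,m}$ could be huge on it. We rule this out by exposing the constraints one at a time, as in \cite{PX21,Alt23}, and stopping when the number of solutions first becomes unusually large.

\begin{proof}[Proof of Lemma~\ref{lem:truncation}]
For $r\le1$ we have $P=1$, and \eqref{eq:holder} is trivial. For $r\ge2$, on $\mc A_r$, \eqref{eq:quadratic} gives $P(q,1^r)^b\le2\exp(\rho\theta\|u\|_2^2/2)$. So \eqref{eq:holder} follows from Lemma~\ref{lem:exp}.

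Now fix $r\le60\ell$, and put $L=\ell^3$ and $\mu_j=2^np^j$. Then $X_{1,j}=|S^j|/\mu_j$, and for $j\le m$ we have
\[
\mu_j\ge p^\ell,\qquad X_{r,j}\le X_{1,j}^r,\qquad X_{1,0}=1,\qquad X_{1,j}\le X_{1,j-1}/p\quad(j\ge1).
\]

Suppose that $X_{1,j}>e^L$ and that $S^j$ has at most $\mu_j^2$ ordered bad pairs. Two independent uniform elements of $S^j$ are then equal, antipodal or bad with probability at most $2p^{-\ell}e^{-L}+e^{-2L}$. By a union bound, at least half of the $(r+1)$-tuples from $S^j$ satisfy $\mc A_{r+1}$, and so $X_{r+1,j}\ge e^{(r+1)L}/2$. By \eqref{eq:holder}, $\E X_{r+1,j}\le C^{(r+1)^2}$. Markov's inequality and Lemma~\ref{lem:badpairs} therefore give
\[
\PP[X_{1,j}>e^L]\le e^{-cn^{1/5}}+2C^{(r+1)^2}e^{-(r+1)L}\le e^{C\ell^2-(r+1)L}.
\]

Let $\mc E_j$ be the event that $j$ is the first index with $X_{1,j}>e^L$. On this event $X_{1,j}\le e^L/p$, so
\[
\E[X_{r,j}\one_{\mc E_j}]\le(e^L/p)^r\,\PP[X_{1,j}>e^L]\le e^{C\ell^2-L}.
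\]
Write $I_j=p^{-rj}\one_{\mc A_r}\one_{x^1,\ldots,x^r\in S^j}$. Integrate out $G_{j+1},\ldots,G_m$, and then apply H\"older's inequality with respect to the measure with density $I_j$. This gives
\begin{align*}
\E[X_{r,m}\one_{\mc E_j}]&=\E\,\E_x\big[I_j\one_{\mc E_j}P(q,1^r)^{m-j}\big]\\
&\le\E_x\big[\one_{\mc A_r}P(q,1^r)^{j+\rho(m-j)}\big]^{1/\rho}\,\E[X_{r,j}\one_{\mc E_j}]^{1-1/\rho}\le e^{-c\ell^3},
\end{align*}
where the last step uses \eqref{eq:holder}. If none of $\mc E_1,\ldots,\mc E_m$ occurs, then $X_{r,m}\le e^{rL}$. Hence
\[
\E[X_{r,m}\one_{\mc G^c}]\le me^{-c\ell^3}+e^{60\ell^4}\PP[\mc G^c].
\]
By Lemma~\ref{lem:badpairs} this proves \eqref{eq:bad}, after decreasing $c$.
\end{proof}

\end{document}
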